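\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\title{The exact order of the error in the chi-square approximation\\ for individual eigenvalues of a Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy of the chi-square approximation for an individual eigenvalue of a real Wishart matrix, singular or not.
We show that the Kolmogorov and total variation errors both equal an explicit function of the population eigenvalues, up to absolute constants.
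No condition is placed on the dimension, the sample size, the index of the eigenvalue or the covariance matrix.
The result gives a necessary and sufficient condition for the approximation, which can hold far from infinite dispersion.
We also give a correction to the degrees of freedom and error bounds for the two-sample $F$ test of an eigenvalue.
\end{abstract}

\section{Introduction}
The exact distributions of the eigenvalues $\ell_1>\ell_2>\cdots$ of a Wishart matrix are hard to evaluate, so inference on the population eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ usually rests on approximations.
Let $m$ be the dimension and $n$ the sample size.
For a fixed covariance matrix and large $n$, Lawley (1956) computed the bias of $\ell_i$ and Anderson (1963) developed the limit theory.
Takemura and Sheena (2005) instead fixed $m\le n$ and let the ratios $\lambda_{j+1}/\lambda_j$ tend to zero.
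They proved that $\ell_i/\lambda_i$ converges in distribution to $\chi^2_{n-i+1}$.
Sheena and Takemura (2007, 2008) added an asymptotic expansion and a block-wise version.
Shimizu and Hashiguchi (2023, Theorem~1) obtained the same chi-square limit in the singular case $m>n$, assuming $\rho_n=\max_{j\le n}\lambda_{j+1}/\lambda_j\to0$.
These chi-square results keep $m$ and $n$ fixed.

Growing dimensions have been treated under several kinds of separation conditions.
Jung and Marron (2009) considered fixed $n$, and Paul (2007) and Bai and Yao (2012) considered finitely many spikes with $m$ proportional to $n$.
Edgeworth corrections for the latter setting were given by Yang and Johnstone (2018) and Wei et al.\ (2025).
Cai et al.\ (2020) proved asymptotic normality for $o(n^{1/6})$ divergent spikes.
Jirak and Wahl (2023) linearized $\ell_i$ when a relative rank, which exceeds $\sum_{j\ne i}\lambda_j/|\lambda_i-\lambda_j|$, is small compared with $\sqrt n$, and Wahl (2019) studied higher-order perturbation series.
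Recently, Dinh et al.\ (2026) described a separated leading block of bounded size when the effective rank is $o(n)$.
Many of these results allow non-normal data, but they do not characterize the covariance matrices for which the chi-square approximation is accurate.

We give this characterization for normal data.
For every $m$, $n$, covariance matrix and index $i\le m$ with $\nu=n-i+1\ge2$, the distance between $\ell_i/\lambda_i$ and $\chi^2_\nu$ lies between two absolute constant multiples of
\[
\min\biggl\{1,\ \frac1{\sqrt\nu}\biggl|\sum_{j>i}\frac{\lambda_j}{\lambda_i-\lambda_j}-\sum_{j<i}\frac{\lambda_i}{\lambda_j-\lambda_i}\biggr|+\frac1\nu\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}\biggr\}.
\]
The case $i=n$ has a different order, which we also determine.
The first two sums can cancel, and the approximation can then hold for indices as large as $o(n)$.
The lower bound assumes no separation of the eigenvalues.

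Section~2 proves this result and a version with corrected degrees of freedom.
Section~3 applies both to the comparison of two populations.
Section~4 evaluates the error for several covariance models.

\section{Error of the approximate distributions of eigenvalues of a Wishart matrix}
Let $X\sim N_{m,n}(O,\Sigma\otimes I_n)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_m>0$, and let $W=XX^\top\sim W_m(n,\Sigma)$.
We assume $m\ge2$, since the approximation is exact for $m=1$.
For $1\le i\le\min(m,n)$, put $\nu=n-i+1$ and
\[
A=\sum_{j<i}\frac{\lambda_i}{\lambda_j-\lambda_i},\qquad
B=\sum_{j>i}\frac{\lambda_j}{\lambda_i-\lambda_j},\qquad b=B-A,\qquad
V=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.
\]
Here $\nu+b=n+\sum_{j\ne i}\lambda_j/(\lambda_i-\lambda_j)$ is Lawley's approximation to the mean of $\ell_i/\lambda_i$.
Define
\begin{equation}\label{eps}
\varepsilon=\begin{cases}\min\{1,\ |b|/\sqrt\nu+V/\nu\},&\nu\ge2,\\
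\min\{1,\ \sqrt B+A\log(e+1/A)\},&\nu=1,\end{cases}
\end{equation}
where the last term is zero if $A=0$.
If $\lambda_i$ is a multiple eigenvalue, we set $V=\infty$ and $\varepsilon=1$.
We also use $A_0=\sum_{j<i}\lambda_i/\lambda_j$ and $B_0=\sum_{j>i}\lambda_j/\lambda_i$.
They satisfy $A_0+B_0\le A+B\le V$, and $V\le4(A_0+B_0)$ if $A_0+B_0\le1/2$.

The Kolmogorov and total variation distances are $\dK$ and $\dTV$, and we write $D=\dK(\ell_i/\lambda_i,\chi^2_\nu)$.
The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.
Limits are taken along arbitrary sequences of $(m,n,i,\Sigma)$.
The $L^r$, operator and Frobenius norms are $\|\cdot\|_r$, $\|\cdot\|$ and $\|\cdot\|_F$.

We use three standard facts.
First, if $g$ is a standard normal vector and $\Theta$ is symmetric, then
\begin{equation}\label{quad}
\|g^\top\Theta g-\tr\Theta\|_r\le C_r\|\Theta\|_F,\qquad
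\Pr(g^\top\Theta g<t\tr\Theta)\le\sqrt{et}\quad\text{if }\Theta\ge0.
\end{equation}
The second bound follows from $\E e^{-sg^\top\Theta g}\le(1+2s\tr\Theta)^{-1/2}$.
Second, if $M\sim W_k(N,\Lambda)$ with $N\ge k$, and $a\ne0$, then
\begin{equation}\label{inv}
a^\top\Lambda^{-1}a/a^\top M^{-1}a\sim\chi^2_{N-k+1};
\end{equation}
see Section~3.2 of Muirhead (1982).
Third, for real $a,a'\in[\nu/2,2\nu]$,
\begin{equation}\label{chi}
c\min\{1,|a-a'|/\sqrt\nu\}\le\dK(\chi^2_a,\chi^2_{a'})\le\dTV(\chi^2_a,\chi^2_{a'})\le C|a-a'|/\sqrt\nu.
\end{equation}
The upper bound holds because the Fisher information for $a$ is $O(1/\nu)$.
For the lower bound, let $a<a'$ and write $\chi^2_{a'}$ as an independent sum $\chi^2_a+\chi^2_{a'-a}$.
The distribution functions at $a+\sqrt\nu$ then differ by at least $c\,\E\min(1,\chi^2_{a'-a}/\sqrt\nu)\ge c\{1-(1+2/\sqrt\nu)^{-(a'-a)/2}\}$.

In the lemmas, propositions and proofs of this section, we take $\Sigma$ diagonal and $\lambda_i=1$ without loss of generality, and write $\ell=\ell_i$ and $p=i-1$.
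Then $\ell$ is the $i$-th eigenvalue of $S=X^\top X=\sum_j\lambda_jz_jz_j^\top$, where the $z_j\sim N_n(0,I_n)$ are independent.
Let $u,v$ be unit singular vectors with $Xv=\sqrt\ell\,u$.
We need two representations of $\ell$.

For the first, fix an index $j$.
Let $\mu_1\ge\cdots\ge\mu_n$ be the eigenvalues of $S^{(j)}=S-\lambda_jz_jz_j^\top$, with $\mu_0=\infty$.
Let $g$ be the coordinates of $z_j$ in an eigenbasis of $S^{(j)}$, so that $g$ is standard normal and independent of $S^{(j)}$.
Put
\[
P(x)=\diag\Bigl(\frac{x}{x-\mu_k}\Bigr),\qquad
K(x)=P(x)^2-P(x)=-xP'(x)=\diag\Bigl(\frac{x\mu_k}{(x-\mu_k)^2}\Bigr).
\]
Almost surely $\mu_i<\ell<\mu_{i-1}$, and $v$ is proportional to $P(\ell)g$ in this basis. Hence
\begin{equation}\label{sec}
\ell=\lambda_j\,g^\top P(\ell)g,\qquad
\lambda_ju_j^2=\frac{\ell}{g^\top P(\ell)^2g},\qquad
g^\top P(\ell)^2g\ge Q:=\sum_{k\ge i}g_k^2\sim\chi^2_\nu.
\end{equation}

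For the second, let $M_J$ be the principal submatrix of $W$ on an index set $J$ with $|J|\le n$.
A rotation of $\mathbb R^n$ depending only on the rows of $X$ in $J$ brings those rows to the form $(M_J^{1/2},O)$. Then
\begin{equation}\label{block}
S=(M_J\oplus O)+\sum_{j\notin J}\lambda_jz_jz_j^\top,
\end{equation}
where the rotated $z_j$ are again independent, standard normal and independent of $M_J$.
For $J=\{1,\dots,p\}$ we write $M=M_J$, and split vectors as $z_j=(z_j',z_j'')\in\mathbb R^p\times\mathbb R^\nu$. We put
\[
T=|z_i''|^2\sim\chi^2_\nu,\quad \tau=z_i'^\top M^{-1}z_i',\quad
\zeta=\sum_{j>i}\lambda_j|z_j''|^2,\quad \zeta_1=\sum_{j>i}\lambda_j(z_j''^\top z_i'')^2/T.
\]
The variables $T,\tau,\zeta_1$ are independent.

\begin{lemma}\label{elem}
For $j=i$, we have $\sum_{k<i}1/\mu_k\le\tr M^{-1}$ and $\sum_{k\ge i}\mu_k\le\zeta$. Moreover,
\begin{equation}\label{sand}
\ell\le\frac{T}{1+\tau}+\tilde\zeta,\qquad
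\frac1\ell\le\tr M^{-1}+\frac{1+\tilde\tau}{T+\zeta_1}.
\end{equation}
Here $\tilde\zeta$ has the law of $\zeta$ and is independent of $(T,\tau)$, while $(M,\tilde\tau)$ has the law of $(M,\tau)$ and is independent of $(T,\zeta_1)$.
\end{lemma}
\begin{proof}
The first two bounds follow from $S^{(i)}\ge M\oplus O$ and Ky Fan's minimum principle.
The $i$-th eigenvalue of $S^-=(M\oplus O)+z_iz_i^\top$ is $\|L^{-1}\|^{-2}$, where
\[
L=\begin{pmatrix}M^{1/2}&0\\ z_i'^\top&\sqrt T\end{pmatrix}.
\]
The last row of $L^{-1}$ has squared norm $(1+\tau)/T$.
Restricting $S$ to the span of the last $\nu$ eigenvectors of $S^-$ gives the first part of \eqref{sand}, with $\tilde\zeta$ the trace of the restriction of $S-S^-$.

Next, let $w$ be the unit vector proportional to $(\sqrt{\lambda_j}\,z_j''^\top z_i'')_{j\ge i}$.
Compress $X$ to $\mathbb R^p\oplus\mathbb Rw$ on the left and $\mathbb R^p\oplus\mathbb Rz_i''$ on the right.
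The result is $L$ with $T$ replaced by $T+\zeta_1$ and $z_i'$ by $\sum_{j\ge i}w_j\sqrt{\lambda_j}z_j'$.
Given $M$ and all $z_j''$, this vector is $N_p(0,\sigma^2I_p)$ with $\sigma\le1$.
The squared Frobenius norm of the inverse of the compression is at least $1/\ell$, which gives the second part.
\end{proof}

These bounds suffice when $\nu$ and $A_0$ are bounded.

\begin{proposition}\label{fixed}
We have $\dTV(\ell,\chi^2_\nu)\le C_\nu\varepsilon$. If $A_0\le L$, then $D\ge c_{\nu,L}\,\varepsilon$.
\end{proposition}
\begin{proof}
Constants may depend on $\nu$ in this proof.
Let $G$ and $\gamma$ be the distribution function and density of $\chi^2_\nu$.
Put $A_1=\E\min(1,\tau)$, $\beta=\min(1,B_0)$ and $s=\min(1,\nu/2)$.
By \eqref{inv}, $\tau$ is a nonnegative normal quadratic form with mean $A_0$, divided by an independent $\chi^2_{\nu+1}$.
Jensen's inequality and \eqref{quad} give $A_1\asymp\E\min(1,A_0/\chi^2_{\nu+1})$.
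For $A_0\le1$, this has order $A_0$ if $\nu\ge2$ and $A_0\log(e+1/A_0)$ if $\nu=1$.
Thus $\varepsilon\asymp A_1+\beta^s$.
Also by \eqref{quad},
\begin{equation}\label{dom}
\Pr(12\tau\ge\tr M^{-1}\mid M)\ge1/2,\qquad\text{so}\qquad \E\min(1,\tr M^{-1})\le CA_1.
\end{equation}

For the upper bound, rewrite \eqref{sec} with $j=i$ as $Q=\Phi(\ell)$, where
\[
\Phi(x)=\Bigl(1+\sum_{k<i}\frac{g_k^2}{\mu_k-x}\Bigr)\Bigl(\sum_{k\ge i}\frac{g_k^2/Q}{x-\mu_k}\Bigr)^{-1},\qquad\mu_i<x<\mu_{i-1}.
\]
The function $\Phi$ is independent of $Q$, and $\Phi'\ge1$ by the Cauchy--Schwarz inequality.
Put $a=2\sum_{k<i}(1+g_k^2)/\mu_k$.
For $\mu_i<x<1/a$, we have $x-\mu_i\le\Phi(x)\le(1+a)x$.
On this interval, both $\gamma$ and the conditional density $\gamma(\Phi)\Phi'$ of $\ell$ are at least
\[
\frac{(x-\mu_i)^{\nu/2-1}e^{-(1+a)x/2}}{2^{\nu/2}\Gamma(\nu/2)}\quad(\nu\ge2),\qquad\gamma((1+a)x)\quad(\nu=1).
\]
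The integral of this function over the interval is at least $1-C(a+\mu_i^s)$.
Lemma~\ref{elem} and \eqref{dom} now give $\dTV(\ell,\chi_\nu^2)\le C\E\min(1,a+\mu_i^s)\le C(A_1+\beta^s)$.

For the lower bound, we prove
\begin{align}
D&\ge c_L\beta^{\nu/2},\label{l1}\\
D&\ge\gamma(x)\{c\,\E\min(1,x\tau)-CB_0\}-CB_0^2\qquad(x\ge3),\label{l2}\\
D&\ge c\beta-CA_1,\label{l3}
\end{align}
with $c,C$ independent of $x$.
Let $r=\nu/2+1/4$.
Then $\E\tau^r\le C_L$, and $\E(\tr M^{-1})^r\le C_L$ by \eqref{dom}. For $\beta>0$,
\[
\E(T+\zeta_1)^{-r}\le C\int_0^\infty t^{r-1}(1+2t)^{-\nu/2}(1+2t\beta)^{-1/2}dt\le C\beta^{-1/4}.
\]
So \eqref{sand} gives $\Pr(\ell\le t\beta)\le C_Lt^r\beta^{\nu/2}$, whereas $G(t\beta)\ge ct^{\nu/2}\beta^{\nu/2}$ for $t\le1$.
A small $t$ gives \eqref{l1}.

By \eqref{sand}, $\Pr(\ell\le x)\ge\E G(x+\min(1,x\tau)-2\tilde\zeta)$.
The density is comparable to $\gamma(x)$ on $[x-2,x+1]$, and $\Pr(\tilde\zeta>1)\le CB_0^2$. This gives \eqref{l2}.

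Finally, put $a'=\tr M^{-1}+\tilde\tau$.
If $\ell\le1$ and $a'\le1/2$, then $T+\zeta_1\le1+2a'$.
Hence $\Pr(\ell\le1)\le G(1)-c\,\E\min(1,\zeta_1)+C\E\min(1,a')$, and \eqref{l3} follows from \eqref{quad} and \eqref{dom}.

By \eqref{l1}, we may assume that $B_0$ is smaller than any prescribed constant.
If $A_1\ge C_1B_0$ with $C_1$ large, \eqref{l2} with $x=3$ gives $D\ge cA_1$.
Together with \eqref{l1}, this settles that case, and all cases with $\nu\le2$.
Let $\nu\ge3$. If $A_1\le c_1B_0$ with $c_1$ small, use \eqref{l3}.
In the remaining case $A_0\asymp B_0$.
Since $\E\min(1,x\tau)\ge c\min(1,xA_0)$, a large fixed $x$ in \eqref{l2} gives $D\ge cB_0$ for all sufficiently small $B_0$.
\end{proof}

For large $\nu$, we must locate the center of $\ell$ accurately even when $A$ and $B$ are much larger than $\sqrt\nu$.
We start from a very large sample and delete observations one at a time, moving the argument of the resolvent so that the leading drift cancels.
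This is a discrete form of the method of characteristics used for Dyson Brownian motion by Huang and Landon (2019) and von Soosten and Warzel (2019).

Take $j=i$ in \eqref{sec}, and put
\[
\nu^*=\nu+b,\qquad\Delta=\tr P(\nu^*)-\nu^*,\qquad\hat V=\tr K(\nu^*).
\]
Let $\eta=\min\{1,|\Delta|/\sqrt\nu+\hat V/\nu\}$ if $\mu_i<\nu^*<\mu_{i-1}$, and $\eta=1$ otherwise.

\begin{lemma}\label{flow}
There are absolute constants $\nu_0$ and $c_0\in(0,1/2)$ such that, if $\nu\ge\nu_0$ and $V\le c_0\nu$, then $\|\eta\|_2\le CV/\nu$ and $\Pr(\hat V\ge V/2)\ge3/4$.
\end{lemma}
\begin{proof}
For $N\ge n$, let $S_N$ be the matrix $S^{(i)}$ for sample size $N$. Put
\[
x_N=N-p+b,\quad P_N=x_N(x_N-S_N)^{-1},\quad\Delta_N=\tr P_N-x_N,\quad V_N=\tr(P_N^2-P_N).
\]
Then $x_n=\nu^*\ge\nu/2$.
As $N\to\infty$, the nonzero eigenvalues of $S_N/N$ converge to the $\lambda_j$, $j\ne i$.
Hence $\Delta_N\to0$, $V_N\to V$, and $P_N$ eventually has exactly $p$ negative eigenvalues.
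By orthogonal invariance, the spectrum of $S_{N-1}$ can be generated by compressing $S_N$ to $g^\perp$, where $g$ is a new standard normal vector.

Put $\omega=\sqrt{1+V}\le\sqrt\nu$.
Call the state at $N$ \emph{regular} if $P_N$ has exactly $p$ negative eigenvalues, $|\Delta_N|\le\sqrt\nu$ and $|V_N-V|\le V/2$.
Consider one step from a regular state. Write $x=x_N$, $P=P_N$ and
\[
K=P^2-P,\quad\Omega=(2P-I)K,\quad s=g^\top Pg,\quad k=g^\top Kg,\quad q_r=g^\top P^{r-1}Kg/s.
\]
Since $K\ge0$, we have $\|P\|\le C\omega$.
Since $\tr P^2=x+\Delta_N+V_N$, \eqref{quad} gives $\|s-x\|_r\le C_r\sqrt x$ and $\|k\|_r\le C_rV$, conditionally on the past.
Call the step \emph{good} if $|s-x|\le x/2$ and $k\le Vx/\omega$.
It fails to be good with probability at most $Cx^{-5}$.

In a good step, $0\le q_1\le2V/\omega\le2\omega$ and $|q_r|\le C\omega^{r-1}q_1$ for $r\le3$.
The matrix $\tilde P=P-Pgg^\top P/s$ annihilates $g$ and equals $x(x-S_{N-1})^{-1}$ on $g^\perp$.
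It is a Schur complement with a positive pivot, so it has $p$ negative eigenvalues.
Direct multiplication gives
\begin{align*}
\tr\tilde P-\tr P&=-1-q_1,\\
\tr\tilde P^2-\tr P^2&=-1-2q_2+q_1^2,\\
\tr\tilde P^3-\tr P^3&=-1-3q_3+3q_1q_2-q_1^3.
\end{align*}
With $\tilde K$ and $\tilde\Omega$ formed from $\tilde P$, it follows that
\[
\tr\tilde K-\tr K=-g^\top\Omega g/s+q_1^2=O(\omega q_1),\qquad\tr\tilde\Omega-\tr\Omega=O(\omega^2q_1).
\]
In particular, $\tr\tilde K\le CV$ and $\|\tilde P\|\le C\omega\le x/2$.
Replacing $x$ by $x_{N-1}=x-1$ changes each eigenvalue $\pi$ of $\tilde P$ to $\pi'=(x-1)\pi/(x-\pi)$.
The sign is preserved, and
\[
\pi'-\pi=\pi(\pi-1)\Bigl\{\frac1x+O\Bigl(\frac\omega{x^2}\Bigr)\Bigr\},\qquad
\pi'(\pi'-1)=\pi(\pi-1)\Bigl\{1+\frac{2\pi-1}x+O\Bigl(\frac{\omega^2}{x^2}\Bigr)\Bigr\}.
\]
Summing over the eigenvalues, we obtain
\begin{equation}\label{step}
\Delta_{N-1}-\Delta_N=-\frac{g^\top Kg-\tr K}{x}+O(R_N),\qquad
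\frac{V_{N-1}-V_N}\omega=-\frac{g^\top\Omega g-\tr\Omega}{\omega x}+O(R_N),
\end{equation}
where $R_N=\{k|s-x|+\omega(k+V)+k^2/\omega\}/x^2$.
Without any restriction to good steps, the two leading terms are conditionally centered with $L^8$ norm at most $CV/x$, and $\|R_N\|_8\le CVx^{-3/2}$.

Choose the starting size $N_0$ so large that, with probability at least $1-\nu^{-4}$, the state there is regular and $|\Delta_{N_0}|+|V_{N_0}-V|\le V/\sqrt\nu$.
Sum each leading term in \eqref{step} over all steps from regular states, from $N_0$ down to $n$. This gives two martingales.
Let $\Xi$ be the sum of their maximal absolute values, of the $R_N$ for these steps, and of $V/\sqrt\nu$.
The Burkholder and Minkowski inequalities give $\|\Xi\|_8\le CV/\sqrt\nu$.

Let $\mathcal G$ be the event that the starting condition holds, every step from a regular state is good, and $\Xi\le cV/\omega$ with $c$ small.
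Then $\Pr(\mathcal G^c)\le C(\omega^2/\nu)^4$, which is at most $1/4$ for suitable $\nu_0,c_0$.
On $\mathcal G$, induction with \eqref{step} shows that $|\Delta_N|\le C\Xi$, $|V_N-V|\le C\omega\Xi$, and every state is regular.
So $\hat V\ge V/2$ on $\mathcal G$, and $\|\eta1_{\mathcal G}\|_2\le CV/\nu$.

If $V\ge1/\nu$, then $\Pr(\mathcal G^c)\le C(V/\nu)^2$ and the proof is complete.
If $V<1/\nu$, put $\rho=\nu^*\tr M^{-1}+\zeta/\nu^*$, so that $\|\rho\|_4\le CV$ by \eqref{inv}.
When $\rho\le1/2$, Lemma~\ref{elem} gives $\mu_i<\nu^*<\mu_{i-1}$, $\hat V\le4\rho$ and $|\Delta|\le2\rho+|b|$.
Hence $\|\eta\|_4\le CV$, and $\|\eta1_{\mathcal G^c}\|_2\le CV\Pr(\mathcal G^c)^{1/4}\le CV/\nu$.
\end{proof}

We now apply the method of Stein (1986) conditionally on $\mu=(\mu_1,\dots,\mu_n)$, enlarging $\nu_0$ if necessary.

\begin{proposition}\label{large}
If $\nu\ge\nu_0$ and $V\le c_0\nu$, then $\dTV(\ell,\chi^2_{\nu+b})\le CV/\nu$.
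If $\nu\to\infty$ and $V/\nu\to0$, then $u_i^2\to1$ in probability and $\liminf D/\varepsilon>0$.
\end{proposition}
\begin{proof}
Fix $\mu$ with $\eta\le\eta_0$, a small absolute constant.
Until \eqref{ctv}, all norms and probabilities are conditional on $\mu$; we write $\E_\mu$ for the conditional expectation.
Put $y=\log(\ell/\nu^*)$ and $K_*=K(\nu^*)$.
Since $\ell$ is the fixed point of the nonincreasing function $g^\top P(x)g$ on $(\mu_i,\mu_{i-1})$, it lies between $\nu^*$ and $g^\top P(\nu^*)g$.
So $\|e^y-1\|_{16}\le C/\sqrt\nu$ by \eqref{quad}.
If $y<0$, then \eqref{sec} gives $e^{-y}\le(\nu^*+g^\top K_*g)/Q$, which is bounded in $L^{16}$. Therefore
\begin{equation}\label{ymom}
\|e^{|y|}-1\|_8\le C/\sqrt\nu.
\end{equation}

Define $\delta>0$ by $4\sinh^2(\delta/2)=1/\hat V$, so that $\delta\ge2/\sqrt\nu$.
The nonzero entries of $K(x)$ are $\{2\sinh(\frac12\log(x/\mu_k))\}^{-2}$, and hence $|\log(\mu_k/\nu^*)|\ge\delta$ for all $k$. It follows that
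\begin{equation}\label{Kcomp}
\tfrac14e^{-|t|}K_*\le K(\nu^*e^t)\le4e^{|t|}K_*\qquad(|t|\le\delta/2).
\end{equation}
Using the second moment in \eqref{ymom} if $\delta\le1$ and the fourth otherwise, we also get
\begin{equation}\label{tail}
\Pr(|y|>\delta/4)\le C\hat V/\nu\le C\eta.
\end{equation}

Let $\mathcal Af(t)=2f'(t)-\nu^*(e^t-1)f(t)$.
Denote the entries of $P=P(\ell)$ by $P_k$.
By \eqref{sec}, $\ell-\tr P=\sum_k(g_k^2-1)P_k$ and $\partial y/\partial g_k=2g_kP_k/g^\top P^2g$.
For Lipschitz $f$ supported in $[-\delta/2,\delta/2]$, apply $\E_\mu[(g_k^2-1)H]=\E_\mu[g_k\,\partial H/\partial g_k]$ to $H=P_kf(y)$ and sum over $k$. This gives the exact identity
\begin{equation}\label{stein}
\E_\mu\mathcal Af(y)=\E_\mu\Bigl[f(y)\Bigl\{-\Delta+\int_0^y\tr K(\nu^*e^t)\,dt+2\varrho\Bigr\}\Bigr],\qquad
\varrho=\frac{g^\top PK(\ell)g}{g^\top P^2g}.
\end{equation}
On $|y|\le\delta/2$, \eqref{Kcomp} bounds the integral by $4\hat V(e^{|y|}-1)$ and gives $|\varrho|\le C(1+\hat V)^{1/2}e^{3|y|/2}g^\top K_*g/Q$. By H\"older's inequality,
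\begin{equation}\label{rem}
\nu^{-1/2}\E_\mu[|\varrho|;\,|y|\le\delta/2]\le C\eta(\nu^{-1/2}+\eta^{1/2}).
\end{equation}

Let $q$ be the density of $\log(\chi^2_{\nu^*}/\nu^*)$.
For measurable $0\le h\le1$, put $\bar h=\int hq$ and $f(t)=\{2q(t)\}^{-1}\int_{-\infty}^t(h-\bar h)q$, so that $\mathcal Af=h-\bar h$.
Since $q$ is log-concave, $\sup|f|\le1/\{4q(t_0)\}\le C/\sqrt\nu$, where $t_0$ is its median.
Take a cutoff $0\le\varphi\le1$ equal to one on $[-\delta/4,\delta/4]$ and zero outside $[-\delta/2,\delta/2]$, with $|\varphi'|\le4/\delta$. Then
\[
h-\bar h=\mathcal A(f\varphi)-2f\varphi'+(1-\varphi)(h-\bar h).
\]
Bounding the first term by \eqref{ymom}, \eqref{stein} and \eqref{rem}, and the others by \eqref{tail}, we obtain
\begin{equation}\label{ctv}
|\E_\mu h(y)-\bar h|\le C\eta.
\end{equation}
This is trivial when $\eta>\eta_0$, so the first assertion follows from Lemma~\ref{flow}.
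When $\eta\le\eta_0$ and $|y|\le\delta/2$, we have $u_i^{-2}-1=g^\top K(\ell)g/\ell\le4e^{2|y|}g^\top K_*g/\nu^*$.
The last expression has conditional mean $O(\eta)$, which proves the assertion on $u_i$.

It remains to bound $D$ from below.
If $|b|/\sqrt\nu\ge C_1V/\nu$ with $C_1$ large, use the first assertion, \eqref{chi} and the triangle inequality.
Otherwise, fix a smooth odd $f_0\not\equiv0$ supported in $[-1,1]$ with $tf_0(t)\ge0$, and let $f(t)=\nu^{-1/2}f_0(\sqrt\nu t)$.
The function $\mathcal Af$ has uniformly bounded supremum and total variation.
Under $q$, the variable $\sqrt\nu y$ converges to $N(0,2)$.
So for $\eta\le\eta_0$, \eqref{ctv} gives
\[
|\E_\mu f(y)|\le\nu^{-1/2}\{C\eta+o(1)\},\qquad\E_\mu[yf(y)]\ge c/\nu,
\]
where $o(1)$ does not depend on $\mu$.
By \eqref{Kcomp}, \eqref{stein} and \eqref{rem},
\[
\E_\mu\mathcal Af(y)\ge c\,1\{\eta\le\eta_0\}\hat V/\nu-C\eta^{3/2}-o(1)\eta,
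\]
which again is trivial for $\eta>\eta_0$.
Lemma~\ref{flow} gives $\E\mathcal Af(y)\ge(c-o(1))V/\nu$.
If $\ell$ is replaced by $\chi^2_\nu$, integration by parts shows that this expectation becomes $b\,\E f(y)=o(|b|/\sqrt\nu)=o(V/\nu)$.
The two expectations differ by at most $CD$, which completes the proof.
\end{proof}

We still have to show that the approximation cannot hold by accident when $\lambda_i$ is poorly separated.
The reason is that $\chi^2_\nu$ nearly attains equality in a variance inequality, and near-equality forces $u$ to concentrate on one coordinate.

Let $Y^{-1}\sim W_k(n,I_k)$ with $\kappa=n-k-1\ge8$, and let finitely many independent standard normal vectors $z_j$ be independent of $Y$.
For a function $F$ of these variables, put
\[
\mathcal D_YF=(2/\kappa)^{1/2}Y^{1/2}(\nabla_YF)Y^{1/2},\quad
\mathcal D_jF=2^{-1/2}\nabla_{z_j}F,\quad
\mathcal E(F)=\E\Bigl[\|\mathcal D_YF\|_F^2+\sum_j|\mathcal D_jF|^2\Bigr].
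\]
Terms involving $Y$ are absent if $k=0$.
The inequality $\Var F\le\mathcal E(F)$ for functions of $Y$ is a case of the inequality of Brascamp and Lieb (1976).
We need a remainder term, which we obtain by commuting derivatives with the generator; see Bonnefont and Joulin (2017) for this approach to higher eigenvalues.

\begin{lemma}\label{stab}
Let $F$ be bounded, locally Lipschitz and even in each $z_j$, with $\mathcal E(F)<\infty$.
Let $F_1$ be its orthogonal projection onto the centered functions of the form
\begin{equation}\label{F1}
(\kappa^3/2)^{1/2}\tr(\Theta Y)+2^{-1/2}\sum_jz_j^\top\Theta_jz_j+\mathrm{const},
\end{equation}
with $\Theta,\Theta_j$ symmetric.
Every function of this form has $\mathcal E$ equal to its variance, and
\[
\Var(F-F_1)\le\mathcal E(F-F_1)\le3\{\mathcal E(F)-\Var F\}.
\]
\end{lemma}
\begin{proof}
First consider functions of $Y$.
Use linear coordinates on the symmetric matrices, and sum over repeated indices.
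Let $a^{\alpha\beta}$ be the coefficients of the form $(\Theta,\Theta')\mapsto(2/\kappa)\tr(Y\Theta Y\Theta')$.
Integration by parts against the density of $Y^{-1}$ shows that the generator of $\mathcal E$ is
\[
\mathcal L=a^{\alpha\beta}\partial_\alpha\partial_\beta+(I/\kappa-Y)^\alpha\partial_\alpha.
\]
For tensor fields with $s$ lower indices, put $\langle U,U'\rangle_s=\E[a^{\alpha_1\beta_1}\cdots a^{\alpha_s\beta_s}U_{\alpha_1\dots\alpha_s}U'_{\beta_1\dots\beta_s}]$.
The array $a^{\alpha\beta}\partial_\alpha a^{\gamma\delta}$ represents $(8/\kappa^2)\tr(Y\Theta Y\Theta'Y\Theta'')$, so it is symmetric in $\beta,\gamma,\delta$.
For smooth compactly supported fields, integration by parts therefore gives $\langle\partial U,\partial U'\rangle_{s+1}=-\langle\mathcal L_sU,U'\rangle_s$, where
\[
(\mathcal L_sU)_{\gamma_1\dots\gamma_s}=\mathcal LU_{\gamma_1\dots\gamma_s}+\sum_{t=1}^s(\partial_{\gamma_t}a^{\beta\delta})\,\partial_\beta U_{\gamma_1\dots\delta\dots\gamma_s}
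\]
and $\delta$ occupies position $t$.
Differentiating $\mathcal LF$ gives
\[
\partial\mathcal LF=(\mathcal L_1-1)\partial F,\qquad
\partial^2\mathcal LF=(\mathcal L_2-2+\mathcal R)\partial^2F,\qquad
(\mathcal RU)_{\gamma\delta}=(\partial_\gamma\partial_\delta a^{\alpha\beta})U_{\alpha\beta}.
\]
When $U$ is written with four matrix indices, $\mathcal R$ is $4/\kappa$ times an average of permutations of those indices.
The pointwise norm is defined by a multiple of $Y^{\otimes4}$, so $\mathcal R$ has norm at most $4/\kappa\le1/2$.
With $H=-\mathcal L$, we obtain for $F\in C_c^\infty$
\begin{align*}
\E[F\,H(H-1)F]&=\langle\partial^2F,\partial^2F\rangle_2\ge0,\\
\E[F\,H(H-1)(H-\tfrac32)F]&\ge\langle\partial^3F,\partial^3F\rangle_3\ge0.
\end{align*}

On a complete Riemannian manifold with a smooth positive weight, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$.
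This is the theorem of Chernoff (1973), applied to $d+d^*$ with the weighted adjoint.
Our metric $(\kappa/2)\tr\{(Y^{-1}dY)^2\}$ is complete.
The two inequalities therefore show that the spectrum of $H$ lies in $\{0,1\}\cup[3/2,\infty)$.
The kernel consists of the constants.
By the first identity, an eigenfunction with eigenvalue one is affine, and conversely $H(Y-I/\kappa)=Y-I/\kappa$.

By the Hermite expansion, the generator of the normal part has eigenvalues $0,-1,-2,\dots$ on functions even in each $z_j$.
The eigenvalue $-1$ belongs to the centered sums $\sum_jz_j^\top\Theta_jz_j$.
So the nonnegative operator of the full form $\mathcal E$ has spectrum in $\{0,1\}\cup[3/2,\infty)$, and $F_1$ is the component of $F$ at one.
The result follows from $1\le h\le3(h-1)$ for $h\ge3/2$.
\end{proof}

\begin{lemma}\label{mom}
Let $\kappa\to\infty$, with $k$ arbitrary, and put $\|\Theta\|_*^2=\tr\Theta^2+(\tr\Theta)^2/\kappa$.
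Then $(\kappa^3/2)\Var\tr(\Theta Y)=(1+o(1))\|\Theta\|_*^2$.
If $\|\Theta\|_*=O(1)$, then $\kappa^4\E\tr\{(\Theta Y)^4\}=\tr\Theta^4+o(1)$.
\end{lemma}
\begin{proof}
The first assertion follows from $\E Y=I/\kappa$ and the classical formula
\[
\E Y_{ab}Y_{cd}=\frac{(\kappa-1)\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{(\kappa+1)\kappa(\kappa-2)}.
\]
Principal submatrices of $Y$ are inverse Wishart with the same $\kappa$, so we may assume $k\ge4$.
The leading $4\times4$ block of $\sqrt\kappa(\kappa Y-I)$ converges, with all moments, to a symmetric matrix with independent centered normal entries on and above the diagonal.
By orthogonal invariance, $\E[Y_{a_1a_2}\cdots Y_{a_7a_8}]=\sum_\pi w_\pi\prod_{\{r,s\}\in\pi}\delta_{a_ra_s}$, summed over pairings of $\{1,\dots,8\}$.
Here $w_\pi$ is the moment in which the four pairs of $\pi$ carry the indices $1,2,3,4$.

Let $\pi_0=\{12,34,56,78\}$ and $\pi_1=\{23,45,67,81\}$, and put $s=4-|\pi\cap\pi_0|$ and $t=|\pi\cap\pi_1|$.
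The moment $w_\pi$ has $s$ off-diagonal factors, so $\kappa^4w_\pi=O(\kappa^{-s/2})$.
In $\E\tr\{(\Theta Y)^4\}$, it multiplies a product of traces of powers of $\Theta$ with exactly $t$ factors $\tr\Theta$. That product is $O(\kappa^{t/2})$.
We have $s>t$ unless $\pi$ is $\pi_0$ or $\pi_1$.
The term $\pi_1$ is also negligible, since $w_{\pi_1}=\E Y_{12}Y_{23}Y_{34}Y_{41}=o(\kappa^{-6})$.
The term $\pi_0$ gives $(1+o(1))\tr\Theta^4$.
\end{proof}

The next lemma turns concentration of $u$ into separation of the population eigenvalues.

\begin{lemma}\label{sep}
Suppose that $D\to0$.
Let $j$ be a sequence of indices with $\lambda_j\to1$, and let $\sigma>0$ be a bounded sequence with $\liminf\Pr(u_j^{-2}-1\le\sigma)>0$. Then
\[
\sum_{l\ne j}\frac{\lambda_l}{(\lambda_l-\lambda_j)^2+1/\nu}=O(\sigma\nu).
\]
\end{lemma}
\begin{proof}
Constants may depend on the sequence.
With probability bounded away from zero, $u_j^{-2}-1\le\sigma$, $\ell\ge c\nu$ and $|\ell-\nu|\le C\sqrt\nu$.
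On this event, \eqref{sec} gives
\[
\sum_k\frac{g_k^2\mu_k}{(\ell-\mu_k)^2}\le C\sigma,\qquad
\sum_k\frac{g_k^2}{(\ell-\mu_k)^2}\le\frac C\nu,\qquad
\sum_k\frac{g_k^2}{\ell-\mu_k}=\frac1{\lambda_j}.
\]
Let $w=\nu+\mathrm i\sqrt\nu$, with $\mathrm i$ the imaginary unit, and $R=(w-S^{(j)})^{-1}$.
Since $|\ell-\mu_k|\le C|w-\mu_k|$, the first two bounds persist with $|w-\mu_k|^2$ in the denominators.
The third sum changes by $O(\nu^{-1/2})$ when $\ell$ is replaced by $w$.
As $w$ is not random, we can apply \eqref{quad} given $S^{(j)}$.
We obtain an event $\mathcal H$ with $\Pr(\mathcal H)\ge c_1>0$ on which
\[
\tr(R^*S^{(j)}R)\le C\sigma,\qquad\|R\|_F^2\le C/\nu,\qquad|\tr R-1/\lambda_j|\le C/\sqrt\nu,\qquad\mu_i\le C\nu.
\]

For $l\ne j$, let $R_l$ be the resolvent at $w$ of $S^{(j)}-\lambda_lz_lz_l^\top$.
The rank-one formula gives $Rz_l=R_lz_l/(1-\lambda_lz_l^\top R_lz_l)$ and $|\tr R-\tr R_l|\le1/\sqrt\nu$.
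On $\mathcal H$, it follows that $\|R_l\|_F^2=|\operatorname{Im}\tr R_l|/\sqrt\nu\le C/\nu$.
Also $\|R_l\|_F^2\ge c/\nu$, because at least $\nu$ eigenvalues of $S^{(j)}-\lambda_lz_lz_l^\top$ lie in $[0,C\nu]$.
By \eqref{quad}, for each $l$ there is an event of probability at most $c_1/2$ outside which $|R_lz_l|\ge c\|R_l\|_F$ and $|z_l^\top R_lz_l-\tr R_l|\le C\|R_l\|_F$. Hence
\[
\E[1_{\mathcal H}\lambda_l|Rz_l|^2]\ge\frac{c\lambda_l/\nu}{(1-\lambda_l/\lambda_j)^2+\lambda_l^2/\nu}\ge\frac{c\lambda_l/\nu}{(\lambda_l-\lambda_j)^2+1/\nu}.
\]
The left sides sum to $\E[1_{\mathcal H}\tr(R^*S^{(j)}R)]\le C\sigma$.
\end{proof}

\begin{proposition}\label{nec}
Suppose that $D\to0$. If $\nu$ is fixed, then $A_0$ is bounded. If $\nu\to\infty$, then $V/\nu\to0$.
\end{proposition}
\begin{proof}
It suffices to show that every subsequence has a further subsequence on which the conclusion holds, so we pass to subsequences freely.
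Let $F$ be $\xi=(\ell-\nu)/\sqrt{2\nu}$ truncated at $\pm t$, that is, $F=\max\{-t,\min(\xi,t)\}$.
Choose $t\to\infty$ so slowly that $t^2D\to0$, and that $t=o(\sqrt\nu)$ if $\nu\to\infty$.
Put $\psi=1\{|\xi|<t\}\ell/\nu$.
Then $\E F\to0$, $\Var F\to1$, $\E\psi\to1$ and $\E\psi^2=O(1)$.
If $\nu\to\infty$, then also $\psi\le1+o(1)$ and $\psi\to1$ in probability.

Apply Lemma~\ref{stab} to \eqref{block}, writing $M_J=\Sigma_J^{1/2}Y^{-1}\Sigma_J^{1/2}$ with $\Sigma_J=\diag(\lambda_j)_{j\in J}$.
Put $\theta_J=\sum_{j\in J}u_j^2$ and $\theta=\theta_{\{1,\dots,p\}}$.
From $d\ell=v^\top(dS)v$, the matrix $\mathcal D_YF$ has rank at most one and norm $(\nu/\kappa)^{1/2}\psi\theta_J$, and $\mathcal D_jF=(\psi\lambda_j)^{1/2}u_jv$.
So for every $J$ with $\kappa=n-|J|-1\ge8$,
\begin{equation}\label{key}
1-o(1)\le\mathcal E(F)=\E\Bigl[\frac\nu\kappa\psi^2\theta_J^2+\psi\sum_{j\notin J}\lambda_ju_j^2\Bigr].
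\end{equation}
In the notation of \eqref{F1}, $\mathcal D_YF_1=\kappa Y^{1/2}\Theta Y^{1/2}$ and $\mathcal D_jF_1=\Theta_jz_j$.

\emph{Step 1.} We show that if $A_0/\nu\to\infty$, then for a suitable $J\subset\{1,\dots,p\}$,
\begin{equation}\label{low}
\mathcal E(F-F_1)\to0,\qquad\E\Bigl[\psi\Bigl\{\theta+\sum_{j\ge i}(1-\lambda_j)u_j^2\Bigr\}\Bigr]\to0.
\end{equation}
Put $a_l=\E\psi u_l^2$ and $k=\lceil\sqrt{A_0\nu}\rceil\le A_0/2$.
Obtain $J$ by deleting the $k$ indices $l\le p$ with the smallest values of $\lambda_la_l$, and let $a$ be the largest deleted value.
Then $2\ge\sum_{l\in J}a_l\ge a(A_0-k)$, so the deleted values sum to at most $4k/A_0\to0$.
Also $\nu/\kappa\to0$.
Thus \eqref{key} reads $1-o(1)\le\mathcal E(F)=\E[\psi\sum_{j\ge i}\lambda_ju_j^2]+o(1)\le1+o(1)$, and \eqref{low} follows from Lemma~\ref{stab}.

\emph{Step 2.} Suppose that \eqref{low} holds for some $J\subset\{1,\dots,p\}$. We show that one of the following occurs along a subsequence:
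\begin{enumerate}
\item[(a)] $\|\psi vv^\top-\Psi_0\|_F\to0$ in probability for nonrandom matrices $\Psi_0$;
\item[(b)] there are indices $j\ge i$ with $\lambda_j\to1$ and $\liminf\E u_j^2>0$.
\end{enumerate}
Put $\Psi=\sum_{j\ge i}\Theta_jz_jz_j^\top\Theta_j$.
By \eqref{low}, $\E\|\Psi-\psi vv^\top\|_F\to0$.
Moreover, $\E\|\Psi-\E\Psi\|_F^2\le3\sum_{j\ge i}\|\Theta_j\|_F^4$ and $\sum_j\|\Theta_j\|_F^2\le\Var F$.
So (a) holds if $\max_{j\ge i}\|\Theta_j\|_F\to0$.
Otherwise, $\E\psi\lambda_ju_j^2=\|\Theta_j\|_F^2+o(1)$ is bounded away from zero for some $j\ge i$.
Then (b) follows from \eqref{low} and $\E\psi^2=O(1)$.

\emph{Step 3.} Let $\nu$ be fixed and suppose that $A_0\to\infty$.
Steps 1 and 2 apply.
Alternative (a) is impossible, since $\|\psi vv^\top\|_F=\psi$ has the nondegenerate limit $\chi^2_\nu/\nu$.
Under (b), Lemma~\ref{sep} applies with a constant $\sigma$.
Each $l<i$ contributes at least $c/\lambda_l$ to the sum there, so $A_0=O(1)$, a contradiction.
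This proves the first assertion.

\emph{Step 4.} From now on $\nu\to\infty$.
With $J=\{1,\dots,p\}$, we have $\kappa=\nu-1$, and \eqref{key} and Lemma~\ref{stab} give
\begin{equation}\label{split}
\mathcal E(F-F_1)\to0,\qquad\E\Bigl[\theta(1-\theta)+\sum_{j\ge i}(1-\lambda_j)u_j^2\Bigr]\to0.
\end{equation}
We may assume that $\E\theta$ has a limit $\bar\theta$.
In this step and the next, we find $j$ satisfying the hypotheses of Lemma~\ref{sep} with $\sigma\to0$.

If $\bar\theta=0$, then \eqref{low} holds.
Alternative (a) would give nonrandom unit vectors $e=(e',e'')$ with $(e^\top v)^2\to1$ in probability.
However, $(e'^\top v')^2\le(e'^\top M^{-1}e')\,\ell\theta=o_p(1)$ by \eqref{inv}, and $\E(e''^\top v'')^2\le1/\nu$ by rotation invariance.
So (b) holds.
Now \eqref{key} with $J=\{1,\dots,p\}\cup\{j\}$ gives $\E\theta_J(1-\theta_J)\to0$, and hence $\E u_j^2(1-u_j^2)\to0$.
Since $\liminf\E u_j^2>0$, the required $\sigma\to0$ exists.

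\emph{Step 5.} Let $\bar\theta>0$, and keep $J=\{1,\dots,p\}$.
By Step~1, $A_0=O(\nu)$.
For a diagonal sign matrix $U$, the map $(Y,z_l)\mapsto(UYU,(U\oplus I)z_l)$ preserves both the distribution and $F$. Hence $\Theta$ is diagonal.
By \eqref{split}, $\E\|\mathcal D_YF_1\|_F^2\to\bar\theta$, $\|\mathcal D_YF_1\|-\theta\to0$ in probability, and $\E\theta^4\to\bar\theta$.
Lemmas~\ref{stab} and~\ref{mom} therefore give $\|\Theta\|_*^2\to\bar\theta\le1$ and
\[
\bar\theta-o(1)\le\tr\Theta^4\le(\bar\theta+o(1))\max_l\Theta_{ll}^2.
\]
Thus $\bar\theta=1$ and $\Theta_{jj}^2\to1$ for some $j\le p$, and the rest of $\Theta$ tends to zero in $\|\cdot\|_*$.
Since $\Var F\to1$, we conclude that $\Var\{F-(\kappa^3/2)^{1/2}\Theta_{jj}Y_{jj}\}\to0$.

Return to the unrotated vectors $z_l$.
The variable $1/Y_{jj}$ is the squared distance from $z_j$ to the span of $\{z_l:l\le p,\ l\ne j\}$, so it is independent of $(z_l)_{l\ne j}$.
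Hence $\E\Var(F\mid z_l,\ l\ne j)\to1$.
Lemma~\ref{stab} in the variable $z_j$ alone and \eqref{sec} give, with $P=P(\ell)$,
\[
1-o(1)\le\E\psi\lambda_ju_j^2\le(1+o(1))\,\E[\nu/g^\top P^2g].
\]
Since $g^\top P^2g\ge Q$ and $\E[\nu/Q]\to1$, it follows that
\begin{equation}\label{flat}
g^\top P^2g-Q=\sum_{k\ge i}g_k^2(P_k^2-1)+\sum_{k\le p}g_k^2P_k^2=o_p(\nu).
\end{equation}

We claim that also $\sum_{k\le p}g_k^2|P_k|=o_p(\nu)$.
Fix a positive integer $L$.
The indices $p-L\nu<k\le p$ contribute $o_p(\nu)$ by \eqref{flat} and the Cauchy--Schwarz inequality.
For the others, use $|P_k|\le\ell/\mu_k+P_k^2$.
The eigenvalue $\mu_k$ is at least the $k$-th eigenvalue of the submatrix of $W$ on $\{1,\dots,i\}\setminus\{j\}$.
Adding $L\nu$ observations to that submatrix gives a Wishart matrix $M_+$ whose $(k+L\nu)$-th eigenvalue is at most $\mu_k$, by interlacing. So by \eqref{inv},
\[
\E\sum_{k\le p-L\nu}g_k^2/\mu_k\le\E\tr M_+^{-1}\le\frac{A_0+1}{L\nu}=O(1/L).
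\]
As $L$ is arbitrary, the claim follows.
Together with \eqref{flat}, it shows that $g^\top Pg/\nu$ and $g^\top P^2g/\nu$ both tend to one in probability.
By \eqref{sec}, $\lambda_j\to1$ and $u_j^2\to1$ in probability.

\emph{Step 6.} In both cases, the sum in Lemma~\ref{sep} is $o(\nu)$.
This forces $\nu\min_{l\ne j}(\lambda_l-\lambda_j)^2\to\infty$, so the quantity $V$ for the index $j$ is $o(\nu)$.
Every $l\ne j$ between $i$ and $j$ eventually contributes at least one to that quantity.
Thus $|i-j|=o(\nu)$ and $n-j+1\sim\nu$.
By Proposition~\ref{large} for the index $j$, the squared $j$-th coordinate of the $j$-th eigenvector of $W$ tends to one.
If $j\ne i$ along a subsequence, orthogonality gives $u_j^2\to0$ in probability, a contradiction.
Hence $j=i$ eventually, and $V=o(\nu)$.
\end{proof}

Propositions~\ref{fixed}--\ref{nec} together give our main result.

\begin{theorem}\label{main}
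There are absolute constants $c,C>0$ such that, for every $W\sim W_m(n,\Sigma)$ and $1\le i\le\min(m,n)$,
\[
c\,\varepsilon\le\dK(\ell_i/\lambda_i,\ \chi^2_{n-i+1})\le\dTV(\ell_i/\lambda_i,\ \chi^2_{n-i+1})\le C\varepsilon,
\]
where $\varepsilon$ is given by \eqref{eps}. If $\nu\ge2$ and $V\le\nu/2$, then also
\begin{equation}\label{corr}
\dTV(\ell_i/\lambda_i,\ \chi^2_{\nu+b})\le CV/\nu.
\end{equation}
\end{theorem}
\begin{proof}
For $\nu<\nu_0$, both upper bounds follow from Proposition~\ref{fixed} and \eqref{chi}.
For $\nu\ge\nu_0$, they are trivial if $V>c_0\nu$, and follow from Proposition~\ref{large} and \eqref{chi} otherwise.

If the lower bound failed, there would be a sequence with $D/\varepsilon\to0$, and hence $D\to0$.
We may assume that $\nu$ is fixed or tends to infinity.
In the first case, $A_0$ is bounded by Proposition~\ref{nec}, which contradicts Proposition~\ref{fixed}.
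In the second, $V/\nu\to0$ by Proposition~\ref{nec}, which contradicts Proposition~\ref{large}.
\end{proof}

\begin{corollary}\label{crit}
Along any sequence of $(m,n,i,\Sigma)$, the distance between $\ell_i/\lambda_i$ and $\chi^2_\nu$ tends to zero, in either metric, if and only if
\[
V/\nu\to0\qquad\text{and}\qquad b/\sqrt\nu\to0.
\]
In that case $(\ell_i/\lambda_i-T_i)/\sqrt\nu\to0$ in probability, where $T_i\sim\chi^2_{n-i+1}$ is the squared distance from $z_i$ to the span of $z_1,\dots,z_{i-1}$.
The $T_i$ are independent, so any fixed number of standardized eigenvalues that satisfy the condition are asymptotically independent.
\end{corollary}
\begin{proof}
The condition is equivalent to $\varepsilon\to0$.
For fixed $\nu$, the second assertion follows from \eqref{sand}, since $T_i=T$.
For $\nu\to\infty$, take $F$ as in the proof of Proposition~\ref{nec}.
Integration by parts in $z_i''$, with $\sqrt\ell\,v''=\sum_{j\ge i}\sqrt{\lambda_j}u_jz_j''$, gives
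\[
\E\Bigl[\frac{T-\nu}{\sqrt{2\nu}}F\Bigr]=\frac1\nu\E\Bigl[1\{|\xi|<t\}\Bigl(u_i^2T+u_i\sum_{j>i}\sqrt{\lambda_j}u_j\,z_j''^\top z_i''\Bigr)\Bigr].
\]
The last sum has absolute value at most $\sqrt{T\zeta_1}$, whose mean is at most $\sqrt{\nu B_0}=o(\nu)$.
By Proposition~\ref{large}, the right side tends to one.
Since $\E F^2\to1$, we get $F-(T-\nu)/\sqrt{2\nu}\to0$ in $L^2$. Finally, $\Pr(F\ne\xi)\to0$.
\end{proof}

\begin{remark}
For fixed $m$ and $n$, Theorem~\ref{main} contains Theorem~1 of Shimizu and Hashiguchi (2023).
If $i<n$, the error then has order $\max(\lambda_i/\lambda_{i-1},\lambda_{i+1}/\lambda_i)$, with a missing ratio read as zero.
For the last nonzero eigenvalue of a singular matrix, it is at least of order $(\lambda_{n+1}/\lambda_n)^{1/2}$.
Our lower bound is proved by contradiction and does not give a numerical value of $c$.
\end{remark}

In the setting of fixed $n$ and growing $m$, the condition of Corollary~\ref{crit} becomes $\lambda_i/\lambda_{i-1}\to0$ and $\sum_{j>i}\lambda_j/\lambda_i\to0$.
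Thus $\rho_n\to0$ is no longer sufficient there.
When $\nu\to\infty$, \eqref{corr} shows that $(\ell_i/\lambda_i-\nu-b)/\sqrt{2\nu}$ is asymptotically standard normal under the single assumption $V=o(\nu)$.

\section{Application to the two-sample test for an individual eigenvalue}
Let $W^{(r)}\sim W_m(n_r,\Sigma^{(r)})$, $r=1,2$, be independent, and let $i\le\min(m,n_1,n_2)$.
Write $\nu_r,b_r,V_r,\varepsilon_r$ for the quantities of Section~2 in population $r$.
For the hypothesis $H_0:\lambda_i^{(1)}=\lambda_i^{(2)}$, Shimizu and Hashiguchi (2023) proposed an $F$ approximation for
\[
q=\frac{\ell_i^{(1)}/\nu_1}{\ell_i^{(2)}/\nu_2}.
\]
The following bounds control the error in the size of any test based on that approximation.

\begin{corollary}
Under $H_0$, we have $\dTV(q,F_{\nu_1,\nu_2})\le C(\varepsilon_1+\varepsilon_2)$.
If in addition $\nu_1=\nu_2=\nu\ge2$ and $V_1,V_2\le\nu/2$, then
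\[
\dTV(q,F_{\nu,\nu})\le C\Bigl(\frac{|b_1-b_2|}{\sqrt\nu}+\frac{V_1+V_2}\nu\Bigr).
\]
\end{corollary}
\begin{proof}
The first bound follows from Theorem~\ref{main} and independence.
By \eqref{corr} and \eqref{chi}, the second holds with $F_{\nu+b_1,\nu+b_1}$ in place of $F_{\nu,\nu}$.
The Fisher information for $a$ in the family $F_{a,a}$ is $\frac12(\log\Gamma)''(a/2)-(\log\Gamma)''(a)=O(a^{-2})$.
So the distance between these two $F$ distributions is at most $C|b_1|/\nu\le CV_1/\nu$.
\end{proof}

With equal sample sizes, a common bias therefore cancels, and the test can be accurate even when both uncorrected chi-square approximations fail.

\section{Examples}
We first consider $\lambda_j=j^{-\alpha}$ with a fixed $\alpha>1$, $m\ge2i$ and $i<n$.
Pairing the indices $i-k$ and $i+k$ gives
\[
b=\sum_{k=1}^{i-1}\varphi(k/i)+\sum_{j=2i}^m\frac1{(j/i)^\alpha-1},\qquad
\varphi(s)=\frac1{(1+s)^\alpha-1}-\frac1{(1-s)^{-\alpha}-1}.
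\]
The function $\varphi$ extends to a positive continuous function on $[0,1]$, so $b\asymp i$.
Also $V\asymp i^2$, with constants depending on $\alpha$.
The error therefore has order $\min(1,i/\sqrt n)$, and the approximation holds exactly when $i=o(\sqrt n)$.
A relative rank of order $o(\sqrt n)$ would require $i\log i=o(\sqrt n)$.

Next, let $2\le i<n$ and $m\ge2i-1$, and take
\[
\lambda_1=\cdots=\lambda_{i-1}=2,\qquad\lambda_i=1,\qquad\lambda_{i+1}=\cdots=\lambda_m=\frac{i-1}{m-1}.
\]
Then $A=B=i-1$ and $3(i-1)\le V\le4(i-1)$, so the error has order $\min(1,i/\nu)$.
The approximation holds exactly when $i=o(n)$, although $\lambda_i/\lambda_{i-1}=1/2$ and the relative rank has order $i$.

Finally, we compare \eqref{corr} with the simulation in Table~2 of Shimizu and Hashiguchi (2023); we have not run new simulations.
There $m=50$, $n=10$ and $\lambda_j=50^{3/j}$.
For $i=2$, we find $A\approx0.003$ and $B\approx0.504$, so the corrected degrees of freedom are about $9.50$.
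The reported median of $\ell_2/\lambda_2$ is $8.84$, while the medians of $\chi^2_9$ and $\chi^2_{9.50}$ are $8.34$ and $8.84$.
The reported $95\%$ point is $17.4$, against $16.9$ and $17.6$.
The correction removes the error at the center and reduces it in the upper tail.

\end{document}
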